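\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{ORDER PRESERVATION WITH DUMMIES:\\ A SHORT PROOF FOR THE MUSEUM PASS PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the axiomatic approach to dividing the revenue from museum passes. Mart\'inez and S\'anchez-Soriano proved that \emph{equal treatment of equals}, \emph{revenue additivity}, and \emph{order preservation with dummies} characterize the rules that divide each pass by a convex combination of the uniform and Shapley rules. For given museums and price, the weight may depend on the pass holder and on her visits. We give a shorter proof, which consists in subtracting the smallest award from all the awards. The argument extends to pass holders who visit no museum. We also derive the authors' characterization of the combinations with a constant weight, assuming that every pass holder visits some museum and that the number of museums is not two. With two museums, that characterization fails.
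\end{abstract}

\noindent\textbf{Keywords}: museum pass problem, dummy museum, revenue additivity, Shapley rule, uniform rule.

\section{Introduction}

In the museum pass problem of \cite{GZ03}, several museums sell a common pass and must divide the proceeds, knowing which museums each buyer has visited. The same question arises when other goods of different owners are sold as a bundle, as on a subscription platform. Ginsburgh and Zang proposed the \emph{Shapley rule}, which splits each pass equally among the museums where it was used. \cite{BM15} characterized this rule by \emph{equal treatment of equals}, \emph{revenue additivity}, and \emph{dummy}, the last of which gives nothing to a museum without visitors.

\cite{MS23} weakened \emph{dummy} to \emph{order preservation with dummies}: a museum without visitors may be paid, but not more than a museum with visitors. Their main result (their Theorem 2) identifies the rules that then arise. Each pass is divided by a convex combination of the uniform and Shapley rules, with a weight that may vary with the holder and her visits.\footnote{All numbering and all comments refer to the arXiv version. A journal version is listed in \emph{Annals of Operations Research} (2026); we have not seen its text.} Their proof, the only one we know, considers one pass at a time. It introduces the ratio between the awards of unvisited and visited museums, solves the budget equation in terms of that ratio, converts the ratio into a weight by a nonlinear substitution, and verifies the resulting formula for each of the two kinds of museum.

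We keep the reduction to one pass and replace these four steps with a subtraction. First pay every museum the smallest award. The axioms say that what is left goes to the visited museums only, and in equal parts. The first payment is the uniform part of the allocation, and the second is the Shapley part. No equation has to be solved, and no earlier characterization is used. Pass holders who visit nothing are covered by one further observation.

The weight obtained in this way also makes the refinements of the theorem easy to prove. When every pass is used and the number of museums is not two, \emph{pass holder anonymity} and \emph{independence of visits distribution} make the weight constant. This is Theorem 3 of \cite{MS23}, where the exception for two museums is not noted. For at least three museums, we also correct the bound on the weight in their Theorem 4.

The ingredients have precedents. Solving elementary problems by symmetry and then adding them up goes back to \cite{Sh53}. Splitting a uniform component off a probability vector is a standard device, familiar from Doeblin's argument for Markov chains. The closest arguments we know concern TU-games. \citet[Theorem 2]{GMS26} read the weight off the payoff of a null player and then verify the formula for null and non-null players. \citet[Theorem 3.2]{Fe26} subtracts an egalitarian part whose weight is prescribed by an axiom. He then rescales and applies Shapley's theorem or, when the weight is one, uses symmetry and efficiency directly. In our proof the weight comes from the smallest award. It is therefore defined whether or not there is a dummy, and it lies in $[0,1]$ for every rule.

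Sections 2, 3, and 4 contain the model, the rules, and the axioms. The proofs are in Section 5, and Section 6 concludes.

\section{Benchmark model}

We use the model of \cite{MS23}. Fix a set $M$ of $m\geq 1$ \textbf{museums}, a \textbf{pass price} $\pi>0$, and a non-empty set $P$ of potential buyers, finite or infinite. A \textbf{problem} is a pair $(N,E)$, where
\begin{itemize}
\item $N\subseteq P$ is a finite set of $n\geq1$ \textbf{pass holders};
\item $E\in\{0,1\}^{N\times M}$ is the \textbf{entrance matrix}, with $E_{ai}=1$ when $a$ has visited $i$.
\end{itemize}
Let $M_a=\{i\in M:E_{ai}=1\}$. A museum is \textbf{dummy} if it belongs to no $M_a$. The \textbf{enlarged domain} $\mathcal D$ consists of all problems, and the \textbf{reduced domain} $\overline{\mathcal D}$ of those in which every $M_a$ is non-empty. We write $(a,S)$ for the problem with $N=\{a\}$ and $M_a=S$.

A \textbf{rule} on either domain assigns to each of its problems a vector of awards $R(N,E)\in\mathbb R^M_+$ whose coordinates add up to $n\pi$.

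Fixing $M$ and $\pi$ loses no generality. No axiom below compares problems with different museums or prices, so for a rule defined for all pairs $(M,\pi)$ the results apply to each pair separately. The weights may then depend on $(M,\pi)$. This dependence is implicit in \cite{MS23} and cannot be avoided, since a rule may be uniform at some prices and equal to the Shapley rule at the others.

\section{Allocation rules}

For a non-empty $S\subseteq M$, let $u_S\in\mathbb R^M$ be the vector with coordinates $1/|S|$ on $S$ and $0$ elsewhere. The first rule ignores the visits.

\medskip\noindent\textbf{Uniform rule}. For each $(N,E)\in\mathcal D$,
$$R^U(N,E)=n\pi\,u_M.$$

The second rule shares each pass among the museums that its holder has visited.

\medskip\noindent\textbf{Shapley rule}. For each $(N,E)\in\overline{\mathcal D}$,
$$R^{Sh}(N,E)=\sum_{a\in N}\pi\,u_{M_a}.$$

The third rule does the same, and shares each unused pass among all the museums.

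\medskip\noindent\textbf{Equal attribution rule}. For each $(N,E)\in\mathcal D$, with the convention $u_\emptyset=u_M$,
$$R^{EA}(N,E)=\sum_{a\in N}\pi\,u_{M_a}.$$

\section{Properties}

Each axiom is required for all problems in the domain under consideration. The main theorem uses the following three.

\medskip\noindent\textbf{Equal treatment of equals}. If $E_{ai}=E_{aj}$ for all $a\in N$, then $R_i(N,E)=R_j(N,E)$.

\medskip\noindent\textbf{Revenue additivity}. If $N\cap N'=\emptyset$, and $E\oplus E'$ consists of the rows of $E$ and those of $E'$, then
$$R(N\cup N',E\oplus E')=R(N,E)+R(N',E').$$

\noindent\textbf{Order preservation with dummies}. If $i$ is dummy in $(N,E)$ and $j$ is not, then $R_i(N,E)\leq R_j(N,E)$.

\medskip The other axioms appear only in the refinements. The first one tightens the previous inequality by a factor $\tau\in[0,1]$.

\medskip\noindent\textbf{$\tau$-order preservation with dummies}. If $i$ is dummy in $(N,E)$ and $j$ is not, then $R_i(N,E)\leq \tau R_j(N,E)$.

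\medskip The last two limit the information on which the awards may depend.

\medskip\noindent\textbf{Pass holder anonymity}. If $E'$ is obtained by permuting the rows of $E$, then $R(N,E')=R(N,E)$.\footnote{The formula in \cite{MS23} also applies the permutation of the pass holders to the index of the award. We take this to be a misprint and follow their verbal description.}

\medskip\noindent\textbf{Independence of visits distribution}. If $i$ is dummy in both $(N,E)$ and $(N,E')$, then $R_i(N,E)=R_i(N,E')$.

\section{Results}

\subsection{Reduced domain $\overline{\mathcal D}$}

We begin with the main result, Theorem 2 of \cite{MS23}.

\begin{theorem}\label{main}
A rule $R$ on $\overline{\mathcal D}$ satisfies equal treatment of equals, revenue additivity, and order preservation with dummies if and only if there are mappings $\beta_a:2^M\to[0,1]$, $a\in P$, such that, for all $(N,E)\in\overline{\mathcal D}$,
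\begin{equation}\label{mix}
R(N,E)=\sum_{a\in N}\Big[\beta_a(M_a)\,R^U(a,M_a)+\big(1-\beta_a(M_a)\big)\,R^{Sh}(a,M_a)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Under \eqref{mix}, each pass pays a common amount to all museums, and a common non-negative supplement to those visited by its holder. Museums with the same visitors collect the same supplements, and a dummy collects none. This gives equal treatment of equals and order preservation with dummies. Revenue additivity holds because the term of $a$ depends only on $a$ and $M_a$.

Conversely, let $R$ satisfy the three axioms, and let $r=R(a,S)$ with $S\neq\emptyset$. The smallest coordinate of $r$ lies between $0$ and the average $\pi/m$, so it equals $\beta\pi/m$ for some $\beta=\beta_a(S)\in[0,1]$. Subtract it from every coordinate. The remainder $r-\beta\pi u_M$
\begin{itemize}
\item vanishes outside $S$, because the unvisited museums are tied (\emph{equal treatment of equals}) and receive no more than the others (\emph{order preservation with dummies});
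\item is constant on $S$ (\emph{equal treatment of equals});
\item adds up to $(1-\beta)\pi$.
\end{itemize}
Hence it is $(1-\beta)\pi u_S$. That is, $r=\beta R^U(a,S)+(1-\beta)R^{Sh}(a,S)$. By \emph{revenue additivity}, $R(N,E)=\sum_{a\in N}R(a,M_a)$, which is \eqref{mix}. The value $\beta_a(\emptyset)$ is never used and can be chosen freely.
\end{proof}

\begin{remark}
The characterization of \cite{BM15} is a special case. If every dummy receives zero, then order preservation with dummies holds, and the smallest award in $(a,S)$ is zero whenever $S\neq M$. Thus $\beta_a(S)=0$ for these sets. The weight $\beta_a(M)$ is immaterial, since $R^U(a,M)=R^{Sh}(a,M)$. Therefore $R=R^{Sh}$.
\end{remark}

Two more axioms make the weight constant. The next result is Theorem 3 of \cite{MS23} with the added hypothesis $m\neq2$, which Example \ref{two} shows to be necessary. Its last step links sets through a common dummy, as \cite{GMS26} do for unanimity games with at least three players.

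\begin{theorem}\label{const}
Let $m\neq2$. A rule $R$ on $\overline{\mathcal D}$ satisfies the axioms of Theorem \ref{main}, pass holder anonymity, and independence of visits distribution if and only if
$$R=\beta R^U+(1-\beta)R^{Sh}\quad\text{for some }\beta\in[0,1].$$
\end{theorem}

\begin{proof}
Such a rule has the form \eqref{mix}, ignores the order of the rows, and pays $\beta n\pi/m$ to every dummy. So it satisfies the five axioms.

For the converse we may assume $m\geq3$, as there is only one rule when $m=1$. Take the weights $\beta_a(S)=\frac m\pi\min_iR_i(a,S)$ from the previous proof. Let $a\neq b$, and exchange the two rows of the problem in which $a$ visits $S$ and $b$ visits $M$. \emph{Pass holder anonymity} and \emph{revenue additivity} give
$$R(a,S)+R(b,M)=R(a,M)+R(b,S).$$
Since $R(a,M)=R(b,M)=\pi u_M$, we get $R(a,S)=R(b,S)$. We may thus write $\beta(S)$ for $\beta_a(S)$.

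If $\emptyset\neq S\subseteq T\subsetneq M$, a museum outside $T$ is dummy in both $(a,S)$ and $(a,T)$, where it receives $\beta(S)\pi/m$ and $\beta(T)\pi/m$. By \emph{independence of visits distribution}, $\beta(S)=\beta(T)$. As $m\geq3$, it follows that $\beta(\{i\})=\beta(\{i,j\})=\beta(\{j\})$ for all $i,j\in M$. Every non-empty proper subset of $M$ contains a singleton, so all these subsets have the same weight $\beta$. The weight of $M$ is immaterial, and \eqref{mix} becomes $R=\beta R^U+(1-\beta)R^{Sh}$.
\end{proof}

\begin{example}\label{two}
Let $M=\{1,2\}$. If a museum is dummy in a problem of $\overline{\mathcal D}$, then every pass holder has visited exactly the other museum. This determines $E$, so every rule on $\overline{\mathcal D}$ satisfies independence of visits distribution. Now take $\beta_a(\{2\})=1$ for all $a$ in \eqref{mix}, and let all other weights be zero. This rule satisfies the five axioms of Theorem \ref{const}. However, $R(a,\{1\})=(\pi,0)$ would require $\beta=0$, whereas $R(a,\{2\})=(\pi/2,\pi/2)$ would require $\beta=1$.
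\end{example}

We now turn to $\tau$-order preservation with dummies. The case $\tau=1$ is Theorem \ref{const}.

\begin{proposition}\label{tau}
Let $m\geq3$ and $0\leq\tau<1$. A rule $R$ on $\overline{\mathcal D}$ satisfies equal treatment of equals, revenue additivity, $\tau$-order preservation with dummies, pass holder anonymity, and independence of visits distribution if and only if $R=\beta R^U+(1-\beta)R^{Sh}$, where
\begin{equation}\label{bound}
0\leq\beta\leq\frac{\tau m}{\tau m+(1-\tau)(m-1)n}\qquad\text{for every positive integer }n\leq|P|.
\end{equation}
In particular, if $P$ is infinite, only the Shapley rule satisfies these axioms.
\end{proposition}

\begin{proof}
Awards are non-negative, so $\tau$-order preservation with dummies implies order preservation with dummies. By Theorem \ref{const}, it suffices to find the constant weights $\beta\in[0,1]$ for which the former holds. Consider a problem with $n$ pass holders and a dummy $i$, which receives $\beta n\pi/m$. Nobody visits more than $m-1$ museums, so a non-dummy $j$ receives at least $\beta n\pi/m+(1-\beta)\pi/(m-1)$. Equality holds when one holder visits $M\setminus\{i\}$ and the others visit only a museum $k\notin\{i,j\}$. Thus the axiom holds for all problems with $n$ pass holders if and only if
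$$(1-\tau)\frac{\beta n}{m}\leq\tau\,\frac{1-\beta}{m-1},$$
which is the upper bound in \eqref{bound}.
\end{proof}

\begin{remark}
Theorem 4 of \cite{MS23} states the bound $\tau/(\tau+(1-\tau)n)$. For given $n$ and $0<\tau<1$, it is strictly smaller than the bound in \eqref{bound}. It is computed from a pass holder who visits all $m$ museums, and there is no such holder in a problem with a dummy.
\end{remark}

\subsection{Enlarged domain $\mathcal D$}

Finally, we allow unused passes. The next result is Theorem 5 of \cite{MS23}, whose proof is omitted there.\footnote{In the printed statement each summand is evaluated at the whole problem, which would distribute $n^2\pi$. We evaluate it at the problem of one pass holder, as in their Theorem 2.}

\begin{theorem}\label{enl}
A rule $R$ on $\mathcal D$ satisfies equal treatment of equals, revenue additivity, and order preservation with dummies if and only if there are mappings $\beta_a:2^M\to[0,1]$, $a\in P$, such that, for all $(N,E)\in\mathcal D$,
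$$R(N,E)=\sum_{a\in N}\Big[\beta_a(M_a)\,R^U(a,M_a)+\big(1-\beta_a(M_a)\big)\,R^{EA}(a,M_a)\Big].$$
\end{theorem}

\begin{proof}
The terms with $M_a\neq\emptyset$ are those of \eqref{mix}. A term with $M_a=\emptyset$ equals $\pi u_M$ whatever its weight. This is a common payment with no supplement, so the three axioms hold as in Theorem \ref{main}. Conversely, the proof of Theorem \ref{main} gives $R(a,S)$ for $S\neq\emptyset$, and \emph{equal treatment of equals} gives $R(a,\emptyset)=\pi u_M$. The formula follows by \emph{revenue additivity}.
\end{proof}

\section{Conclusions}

We have obtained the main characterization of \cite{MS23}, on both domains, by subtracting the smallest award in each problem with one pass holder. The proof also explains the weight: it is the fraction of the pass that is needed to pay every museum the smallest award. Moreover, the converse implications in Theorems \ref{main} and \ref{enl} use equal treatment of equals and order preservation with dummies only for problems with one pass holder, so it is enough to require them there.

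For TU-games, the counterparts of the rules in Theorem \ref{const} are the egalitarian Shapley values of \cite{Jo96}, characterized by \cite{CH13} among others. One feature of the museum model keeps the argument short. A problem is a sum of one-holder problems, so inequalities pass from the summands to the sum. A general TU-game, in contrast, is a combination of unanimity games with coefficients of either sign.

\end{document}
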